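# A Short Proof of an RIP Condition for Compressed Sensing with Coherent Tight Frames

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of a theorem of Wang and Wang. For a normalized tight frame $D$ and integers $1\le a\le k$, $b\ge 1$, the condition $\delta_a+C_{a,b,k}\theta_{a,b}<1$ guarantees that the $l_1$-analysis method recovers a signal $f$ with an error controlled by the noise level and by the $l_1$ distance from $D^*f$ to the $k$-sparse vectors. The case $a=b=k$ is the condition $\delta_k+\theta_{k,k}<1$. Earlier proofs break the tail of the error into sparse vectors by induction. The present proof leaves the tail intact and applies restricted orthogonality once, to a single sign vector. It covers both noise models of the original theorem and reduces one of its constants.

## 1. Introduction

Compressed sensing is concerned with estimating a signal $f\in\mathbb R^n$ from data

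$$y=\Phi f+z, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$ is known and the noise $z$ lies in a known set $B$. Many signals are compressible with respect to a redundant system. Let $D\in\mathbb R^{n\times d}$ be a tight frame, normalized throughout so that $DD^*=I$. When $D^*f$ is nearly sparse, the $l_1$-analysis method estimates $f$ by a solution $\hat f$ of

$$\min_{f'\in\mathbb R^n}\|D^*f'\|_1\quad\text{subject to}\quad y-\Phi f'\in B. \tag{2}$$

Candès et al. [1] studied (2) by adapting to $D$ the restricted isometry property (RIP) of [2]. The $D$-RIP constant $\delta_a$ is the least nonnegative number such that

$$(1-\delta_a)\|Dx\|_2^2\le\|\Phi Dx\|_2^2\le(1+\delta_a)\|Dx\|_2^2 \tag{3}$$

for all $a$-sparse $x$. The $D$-restricted orthogonality constant $\theta_{a,b}$ (see [3, 4]) is the least nonnegative number such that

$$|\langle\Phi Dx,\Phi Dx'\rangle-\langle Dx,Dx'\rangle|\le\theta_{a,b}\|x\|_2\|x'\|_2 \tag{4}$$

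for all $a$-sparse $x$ and $b$-sparse $x'$. Known sufficient conditions for stable recovery include $\delta_{2k}<0.08$ [1], $\delta_k+1.25\theta_{k,k}<1$ [3], and $\delta_k<1/3$ or $\delta_{2k}<1/\sqrt2$ [5]. Wang and Wang [4, Theorem 5] established the family of conditions

$$\delta_a+C_{a,b,k}\theta_{a,b}<1,\qquad C_{a,b,k}=\max\left\{\frac{2k-a}{\sqrt{ab}},\sqrt{\frac{2k-a}{a}}\right\}, \tag{5}$$

for $1\le a\le k$ and $b\ge1$, extending the result of Cai and Zhang [6] for $D=I$.

The difficulty is that the error has a sparse head and a dense tail, while (4) applies only to sparse vectors. In [4], following [6], the interaction of head and tail is bounded by induction on the support of the tail. That proof also uses an inequality between orthogonality constants of different orders and a tail inequality from [7]. The simplest earlier argument we know is that of Xu and Xu [8], written for $D=I$, $a=b=k$ and exact data. It expresses the tail as a convex combination of sparse vectors, and its main work is the recursive construction of that combination. Cai and Zhang [9] obtained a similar decomposition, and Baker [10] applied it to tight frames.

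We prove the full theorem of [4] without decomposing the tail. The tail is paired with only one vector, namely the vector of correlations generated by the head. Thresholding that vector bounds the pairing by its largest few entries, and one use of (4) bounds those entries. The other two auxiliary inequalities of [4] are not needed either. Section 2 contains the thresholding step, and Section 3 contains the theorem and its proof.

The starting point, testing the error against its own head, is taken from [4, 6, 8]. The thresholding inequality is classical (Remark 2). Thresholding of correlations already occurs in Candès and Tao [2, Lemma 2.1], where the large entries are then removed by an infinite iteration, and related estimates occur in Ye and Zhang [11]. The contribution here is the direct route from this inequality to (5), with all constants.

## 2. Preliminaries

For $x\in\mathbb R^d$, let $x_{[r]}$ retain $r$ entries of largest magnitude, with ties broken arbitrarily and $x_{[r]}=x$ if $r\ge d$. Put $x_{-[r]}=x-x_{[r]}$. For an index set $K$, let $x_K$ agree with $x$ on $K$ and vanish elsewhere.

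Since $DD^*=I$, we have $\|D^*h\|_2=\|h\|_2$ and $\|Dx\|_2\le\|x\|_2$. In terms of the symmetric matrix $E=D^*(\Phi^*\Phi-I)D$, definitions (3) and (4) therefore give

$$|\langle Ex,x\rangle|\le\delta_a\|x\|_2^2,\qquad|\langle Ex,x'\rangle|\le\theta_{a,b}\|x\|_2\|x'\|_2 \tag{6}$$

for $a$-sparse $x$ and $b$-sparse $x'$. We need one lemma.

**Lemma 1.** *Let $r$ be a positive integer and let $g,q\in\mathbb R^d$. If $\|q\|_1\le L$ and $\|q\|_\infty\le L/r$, then*

$$|\langle g,q\rangle|\le\frac Lr\,\|g_{[r]}\|_1. \tag{7}$$

*Proof.* Let $t=\|g_{-[r]}\|_\infty$. Then $|g_i|\le t+(|g_i|-t)_+$ and $\sum_i(|g_i|-t)_+=\|g_{[r]}\|_1-rt$. Hence

$$|\langle g,q\rangle|\le tL+\frac Lr\left(\|g_{[r]}\|_1-rt\right)=\frac Lr\,\|g_{[r]}\|_1.\qquad\square$$

*Remark 2.* Lemma 1 is the elementary half of the duality between the Ky Fan norm $\|g_{[r]}\|_1$ and the norm $\max\{\|q\|_\infty,\|q\|_1/r\}$ [12, Chapter IV]. It is also a discrete form of the bathtub principle [13, Theorem 1.14].

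## 3. A Short Proof of the RIP Condition

As in [4], the noise set is either $B_1(\varepsilon)=\{z:\|z\|_2\le\varepsilon\}$ or $B_2(\varepsilon)=\{z:\|D^*\Phi^*z\|_\infty\le\varepsilon\}$, where $\varepsilon\ge0$.

**Theorem 3.** *Let $DD^*=I$, let $a,b,k$ be positive integers with $a\le k$, and assume*

$$\Delta:=1-\delta_a-C_{a,b,k}\theta_{a,b}>0.$$

*Let $y=\Phi f+z$ with $z\in B$, let $\hat f$ be any solution of (2), and put $\sigma=\|(D^*f)_{-[k]}\|_1$.*

*(i) ($l_2$ bounded noise) If $B=B_1(\varepsilon)$, then*

$$\|\hat f-f\|_2\le\frac{2\varepsilon\sqrt{2(1+\delta_a)k/a}}{\Delta}+2\sigma\left(\frac{\sqrt{2k}\,C_{a,b,k}\theta_{a,b}}{\Delta\,(2k-a)}+\frac1{2\sqrt{2k}}\right). \tag{8}$$

*(ii) ($l_\infty$ bounded noise) If $B=B_2(\varepsilon)$, then*

$$\|\hat f-f\|_2\le\frac{2\varepsilon\sqrt{2k}}{\Delta}+2\sigma\left(\frac{\sqrt{2k}\,C_{a,b,k}\theta_{a,b}}{\Delta\,(2k-a)}+\frac1{2\sqrt{2k}}\right). \tag{9}$$

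*Remark 4.* The bounds of [4, Theorem 5] are (8) and (9) with $1/\sqrt k$ in place of the smaller term $1/(2\sqrt{2k})$, so they follow from Theorem 3. The normalization $DD^*=I$ is the one used in the proof in [4], and the unsubscripted $\delta$ in the statement there is $\delta_a$.

*Proof.* Let $h=\hat f-f$ and $u=D^*h$. Split $u$ into its head $p=u_{[a]}$ and tail $q=u_{-[a]}$, and put

$$\alpha=\frac{\|p\|_2}{\sqrt a},\qquad s=2k-a,\qquad r=\min\{b,s\}.$$

Then $\|p\|_1\le a\alpha$ and $\|q\|_\infty\le\alpha$. Write $\theta=\theta_{a,b}$ and $C=C_{a,b,k}$, and note that $C=s/\sqrt{ar}$.

*Step 1: the error is controlled by $\alpha$.* Let $c=D^*f$ and let $K$ be the support of $c_{[k]}$. Since $f$ is feasible for (2), the triangle inequality on $K$ and on its complement gives

$$\|c\|_1\ge\|c+u\|_1\ge\big(\|c\|_1-\sigma-\|u_K\|_1\big)+\big(\|u\|_1-\|u_K\|_1-\sigma\big).$$

Thus $\|u\|_1\le2\|u_K\|_1+2\sigma$. Moreover $\|u_K\|_1\le\|u_{[k]}\|_1\le\|p\|_1+(k-a)\alpha$, so

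$$\|q\|_1=\|u\|_1-\|p\|_1\le s\alpha+2\sigma=:L. \tag{10}$$

Therefore $\|h\|_2^2=\|p\|_2^2+\|q\|_2^2\le a\alpha^2+\alpha L=2k\alpha^2+2\alpha\sigma$, and completing the square gives

$$\|h\|_2\le\sqrt{2k}\,\alpha+\frac{\sigma}{\sqrt{2k}}. \tag{11}$$

*Step 2: a bound for $\alpha$.* Since $Du=h$, we have $\langle Ep,u\rangle=\langle\Phi Dp,\Phi h\rangle-\langle p,u\rangle$, that is,

$$a\alpha^2=\langle\Phi Dp,\Phi h\rangle-\langle Ep,p\rangle-\langle Ep,q\rangle. \tag{12}$$

We estimate the three terms in order. Both $f$ and $\hat f$ are feasible, so $\|\Phi h\|_2\le2\varepsilon$ in case (i) and $\|D^*\Phi^*\Phi h\|_\infty\le2\varepsilon$ in case (ii). The first term is accordingly at most $2\varepsilon\sqrt{1+\delta_a}\,\|p\|_2$ or $2\varepsilon\|p\|_1$. Hence

$$\langle\Phi Dp,\Phi h\rangle\le a\alpha\mu,\qquad\mu=\begin{cases}2\varepsilon\sqrt{(1+\delta_a)/a}&\text{in case (i)},\\ 2\varepsilon&\text{in case (ii)}.\end{cases} \tag{13}$$

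By (6), the second term has magnitude at most $\delta_a a\alpha^2$.

For the third term, let $w=\operatorname{sgn}\big((Ep)_{[r]}\big)$, with $\operatorname{sgn}0=0$. This vector is $b$-sparse and $\|w\|_2\le\sqrt r$. Since $\|q\|_\infty\le\alpha\le L/r$, Lemma 1 and (6) give

$$|\langle Ep,q\rangle|\le\frac Lr\langle Ep,w\rangle\le\frac Lr\,\theta\sqrt{ar}\,\alpha=a\alpha\,C\theta\left(\alpha+\frac{2\sigma}{s}\right). \tag{14}$$

Inserting the three estimates in (12) and dividing by $a\alpha$, we obtain

$$\Delta\,\alpha\le\mu+\frac{2C\theta\sigma}{s},$$

which also holds trivially if $\alpha=0$. Substitution in (11) gives (8) and (9). $\square$

Since $C_{k,k,k}=1$, the choice $a=b=k$ gives the following special case.

**Corollary 5.** *If $DD^*=I$ and $\delta_k+\theta_{k,k}<1$, then (8) and (9) hold with $a=b=k$ in their respective noise models. If in addition $D^*f$ is $k$-sparse and $\varepsilon=0$, then $\hat f=f$.*

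*Remark 6.* Theorem 3 remains true if (4) is required only for disjointly supported $x$ and $x'$. Indeed, let $S$ be the support of $p$ and let $g=(Ep)_{S^c}$. Then $\langle Ep,q\rangle=\langle g,q\rangle$, so (14) holds with $w=\operatorname{sgn}(g_{[r]})$, which vanishes on $S$. For $D=I$, the proof thus covers the usual restricted orthogonality constant used in [6, 8].

The same argument also gives the known condition $\delta_{2k}<1/\sqrt2$, proved in [9] for $D=I$ and in [5] for tight frames. The only extra step is to estimate the last two terms of (12) jointly, an idea used for example in [14].

**Proposition 7.** *Let $DD^*=I$ and $\delta_{2k}<1/\sqrt2$. Let $y$, $B$, $\hat f$ and $\sigma$ be as in Theorem 3, and let $\mu$ be given by (13) with $a=k$. Then*

$$\|\hat f-f\|_2\le\frac{\sqrt{2k}}{1-\sqrt2\,\delta_{2k}}\left(\mu+\frac{2\delta_{2k}\sigma}{k}\right)+\frac{\sigma}{\sqrt{2k}}. \tag{15}$$

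*Proof.* Take $a=r=s=k$ in (10)–(13), none of which uses (5). With $S$ and $g$ as in Remark 6, put $X=\|(Ep)_S\|_2$ and $Y=\|g_{[k]}\|_2$. By (6), every principal submatrix of $E$ of order at most $2k$ has spectral norm at most $\delta_{2k}$. Hence $X^2+Y^2\le\delta_{2k}^2k\alpha^2$.

The Cauchy–Schwarz inequality and Lemma 1 give $|\langle Ep,p\rangle|\le\sqrt k\,\alpha X$ and $|\langle Ep,q\rangle|\le LY/\sqrt k$. By (12),

$$k\alpha^2\le k\alpha\mu+\sqrt k\,\alpha(X+Y)+\frac{2\sigma Y}{\sqrt k}\le k\alpha\left(\mu+\sqrt2\,\delta_{2k}\alpha+\frac{2\delta_{2k}\sigma}{k}\right).$$

Solving for $\alpha$ and using (11) proves (15). $\square$

## 4. Conclusion

For normalized tight frames, the recovery guarantee under (5) follows from the minimality of $\hat f$, the identity (12), and one thresholding inequality. No sparse decomposition or induction is required. The argument treats all admissible $a,b,k$ and both noise models together, and it gives a slightly smaller error bound than [4].
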